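\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\W}{\mathsf W}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mmse}{mmse}

\title{Noise Schedules that Generate Every Ferromagnet\\ in Polylogarithmically Many Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a suitable noise schedule, the probability flow ODE recovers both the mode weights and the local structure of two solvable models, the two-mode Gaussian mixture and the Curie--Weiss model, in a number of steps that does not grow with the dimension $d$. Both models are ferromagnets, meaning that they satisfy the FKG lattice condition. We show that this condition alone makes generation fast. One explicit schedule lets the Euler discretization of the ODE, with the exact velocity field, generate every ferromagnet on $[-1,1]^d$ to Wasserstein error $\varepsilon$ per coordinate in $\mathrm{poly}(\log d,1/\varepsilon)$ steps. There is no assumption on the graph, the temperature, the external fields or the number of modes. For the stochastic sampler $O(\varepsilon^{-2}\log^2(d/\varepsilon))$ steps suffice, and unbounded spins such as lattice $\phi^4$ fields are allowed. Some ferromagnets need $\Omega(\log d)$ steps of the ODE under every schedule. For the Ising Gibbs states on a lattice of any dimension, a two-phase schedule needs only $\Theta_d(1)$ steps at every temperature, including the critical one.
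\end{abstract}

\section{Introduction}
A diffusion or flow model turns noise into data by integrating a learned velocity field \cite{ddpm,song,si}. Each step costs one evaluation of that field. It is therefore important to know how many steps are needed as the dimension $d$ grows, and at which noise levels they should be placed.

Aranguri, Biroli, M\'ezard and Vanden-Eijnden \cite{abmv} answered this for a two-mode Gaussian mixture (GM) and for the Curie--Weiss model (CW), given the exact velocity field. A uniform grid needs order $\sqrt d$ steps to recover the weights of the modes. A schedule with two dilated phases recovers the weights and the law within each mode in $\Theta_d(1)$ steps. In both models the coordinates are independent given the mode, and the analysis reduces to explicit scalar ODEs. This leaves open what happens for interacting systems, which have no such reduction and whose correlations may extend over all scales. Some hypothesis is to be expected, because general targets have a lower bound of nearly $\sqrt d$ queries to approximate scores, even at constant error per coordinate \cite{xp}.

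We prove that it is enough for the interactions to be ferromagnetic. The proof uses only the signs of the couplings, never their size.
\begin{itemize}
\item One schedule, depending only on $d$ and $\varepsilon$, makes the Euler-discretized probability flow ODE accurate for all ferromagnets with bounded spins in $\mathrm{poly}(\log d,1/\varepsilon)$ steps (Theorem~\ref{thm:ode} and Corollary~\ref{cor:univ}). Critical points, phase coexistence and random fields are all covered.
\item Some ferromagnets need $\Omega(\log d)$ steps whatever the schedule (Proposition~\ref{prp:lower}). At fixed small error, the worst-case number of Euler steps is thus $(\log d)^{\Theta(1)}$.
\item The stochastic sampler needs only $O(\varepsilon^{-2}\log^2(d/\varepsilon))$ steps. This result allows unbounded spins and errors in the score (Theorem~\ref{thm:sde}).
\item If the denoising error has a plateau between speciation and the local scale, then $\Theta_d(1)$ steps of the ODE suffice. We verify this for the Ising model in every lattice dimension and at every temperature (Theorem~\ref{thm:const}).
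\end{itemize}
As in \cite{abmv}, we count evaluations of the velocity field and do not address the cost of learning it. Our error is measured per coordinate. We make no claim in total variation.

\section{Related work}
The closest work is \cite{abmv}, which builds on the speciation transition of \cite{bm,bbdm}. The idea of giving speciation its own window of steps is theirs. We replace their exact computations by a comparison argument that needs no formula for the velocity.

For general targets, \cite{benton} obtained a number of steps nearly linear in $d$. The recent adaptive predictor--corrector samplers of \cite{settle,wz} reach $\widetilde O(\sqrt d)$ in total variation. This matches the lower bound of \cite{xp}, which concerns scores that are accurate in $L^2$ and also holds for our metric. Bounds with little or no explicit dependence on $d$ are known in terms of the number of mixture components \cite{lcw}, the radius of the support \cite{gcs}, the intrinsic dimension or Lipschitz constants of the score \cite{ccdr,koike}, and the growth of the denoising error \cite{wain}. For a lattice spin system, the entropy, the squared radius and the total denoising error are of order $d$, and the Lipschitz constant of the denoiser can be of order $d$ too. Our bounds involve none of these quantities.

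The effect of criticality on diffusion models has been analyzed for Gaussian fields \cite{guth,delbono} and studied numerically for $\phi^4$ \cite{guth,tan}. We are not aware of an earlier subpolynomial bound on the number of steps for the critical Ising model, or for ferromagnets in general.

We use several known ideas. Stochastic localization is due to Eldan \cite{eldan}. Its Bayesian form is developed in \cite{em}, and it was used for sampling in normalized Wasserstein distance in \cite{ems}. Trapping a monotone process between two others is familiar from coupling from the past \cite{pw}. Averaging over a small external field to control a susceptibility is a standard device for disordered systems, as in \cite{gg}. The comparison of Lipschitz functions with linear ones under positive association goes back to Newman \cite{newman}.

\section{Results}
\subsection{Set up}
Vectors are ordered coordinatewise, with maximum $\vee$ and minimum $\wedge$. We write $\one=(1,\dots,1)$ and $S(x)=\sum_ix_i$. The letter $C$ denotes universal constants.

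A probability measure $\mu$ on $\R^d$ is a \textbf{ferromagnet} if it has a density $\varrho$, with respect to some product of $\sigma$-finite measures, such that
\begin{equation}\label{eq:fkg}
\varrho(x\vee x')\,\varrho(x\wedge x')\ge\varrho(x)\,\varrho(x')\qquad\text{for all }x,x'.
\end{equation}
This is the FKG lattice condition, also called MTP$_2$. It holds for
\[
\mu(dx)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j\Big)\prod_i\lambda_i(dx_i),\qquad J_{ij}\ge0,
\]
with arbitrary single-site measures $\lambda_i$. This includes Ising and $\phi^4$ models on any graph, with fields of any signs. It holds for the random-cluster model with cluster weight at least one, and for the bipartite hard-core model after one side is flipped. It also holds for CW, and for GM once the means are rotated to $\pm\one$, since each is a product measure times a log-convex function of $S$.

We measure accuracy by the Wasserstein distance per coordinate,
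\[
\W(X,X')=\inf\frac1d\,\E\sum_{i=1}^d|X_i-X_i'|,
\]
where the infimum is over couplings of the two laws. It controls both kinds of features considered in \cite{abmv}. At the high level, it controls the law of $S/d$, and hence the weights of modes with different magnetizations. At the low level, it controls the frequencies of local patterns. If $\mu$ is a law on $\{\pm1\}^d$ invariant under a transitive group of permutations, averaging the coupling over the group gives more: after rounding, every $k$-spin marginal of the sampler below is within $k\W$ of the truth in total variation.

Let $a\sim\mu$ and $z\sim\gamma:=\mathcal N(0,\mathrm{Id}_d)$ be independent. Given $ta+\sqrt t z=y$, the law of $a$ is
\[
\mu_{t,y}(dx)\propto e^{y\cdot x-t|x|^2/2}\mu(dx).
\]
Let $m_t(y)$ be its mean and $\Sigma_t(y)$ its covariance. Define the denoiser and its error by
\[
\eta_s(\zeta)=\E[a\mid sa+z=\zeta]=m_{s^2}(s\zeta),\qquad \mmse(t)=\frac1d\,\E|a-m_t(ta+\sqrt tz)|^2 .
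\]
The interpolant $I_\tau=c(1-\tau)z+\tau a$ has probability flow ODE
\[
\dot X_\tau=\frac{\E[a\mid I_\tau=X_\tau]-X_\tau}{1-\tau}.
\]
Take a grid $0=\tau_0<\dots<\tau_n<\tau_{n+1}=1$, and put $s_k=\tau_k/(c(1-\tau_k))$ and $\zeta_k=X_{\tau_k}/(c(1-\tau_k))$. The explicit Euler scheme, with output $\hat X$ at $\tau=1$, is then exactly
\begin{equation}\label{eq:euler}
\zeta_0\sim\gamma,\qquad \zeta_{k+1}=\zeta_k+(s_{k+1}-s_k)\,\eta_{s_k}(\zeta_k),\qquad \hat X=\eta_{s_n}(\zeta_n).
\end{equation}
This is also the DDIM sampler \cite{ddim}. A \textbf{noise schedule} is a choice of $0=s_0<\dots<s_n$. The variance preserving ($c=1$) and variance exploding ($c=\sqrt d$) interpolants give the same recursion, so our results apply to both.

\subsection{Time dilated interpolants}
Fix an integer $N\ge1$ and numbers $\kappa\ge1$ and $u:=\kappa/\sqrt d\le v<w$. The \textbf{dilated schedule} consists of
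\begin{enumerate}
\item $N$ equal steps from $s=0$ to $s=u$;
\item one step from $u$ to $v$, omitted if $u=v$;
\item $N$ steps in geometric progression from $v$ to $w$.
\end{enumerate}
It uses at most $2N+2$ evaluations of the denoiser. Put
\[
L=1+\log\frac wv,\qquad
\omega=\begin{cases}0&\text{if }u=v,\\ u/v+\sqrt{\mmse(u^2)-\mmse(2v^2)}&\text{if }u<v.\end{cases}
\]

\begin{thm}[The dilated ODE captures every ferromagnet]\label{thm:ode}
Let $\mu$ be a ferromagnet on $[-1,1]^d$. The output of \eqref{eq:euler} with the dilated schedule satisfies
\[
\W(\hat X,a)\le C\left(\frac{\kappa^2}{\sqrt N}+\omega^{1/6}+\frac{L^{11/9}}{N^{1/9}}+\frac1w\right).
\]
\end{thm}

The target enters this bound only through $\omega$. Taking $\kappa=1$, $v=u$ and $w=1/\varepsilon$ removes that dependence.

\begin{cor}[A universal schedule]\label{cor:univ}
For every $d$ and $\varepsilon\in(0,\frac12]$ there is a schedule with $O(\varepsilon^{-9}\log^{11}(d/\varepsilon))$ steps for which $\W(\hat X,a)\le C\varepsilon$ for all ferromagnets on $[-1,1]^d$.
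\end{cor}

We have not optimized the exponents. Some growth with $d$ is necessary, even when the schedule is tailored to the target.

\begin{prop}[No schedule beats $\log d$]\label{prp:lower}
For every $d\ge16$ there is a ferromagnet on $\{\pm1\}^d$ for which every schedule with $n\le\frac1{14}\lfloor\log_{16}d\rfloor$ gives $\W(\hat X,a)\ge\frac1{20}$.
\end{prop}

\textbf{Why ferromagnetism helps.} With so few steps, the law of the sampler may be nearly singular with respect to the law of the interpolant. Estimates that hold on average along the exact flow then say nothing about the sampler. A Gr\"onwall argument does not work either, since the denoiser can have a very large Lipschitz constant.

We use instead that the denoiser of a ferromagnet preserves order. In the analysis only, add a constant $b\one$ to the velocity. The trajectory is then increasing in $b$, while its denoised magnetization stays in $[-d,d]$. This bounds the susceptibility along the sampler's own trajectory for most small $b$. For such $b$, the relative entropy with respect to the exact law at level $s$ is a small multiple of $s^2d$. A concentration inequality for the posterior holds at this same scale, and it turns the entropy bounds into a bound on $\W$. The errors from different noise levels add up and are not amplified. Finally, the real sampler has $b=0$, so it lies between an accurate sampler with $b<0$ and an accurate sampler with $b>0$.

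\subsection{Connection with score-based diffusion models}
After a change of variables, the backward SDE of a score-based model is the stochastic localization equation \cite{eldan,em}
\begin{equation}\label{eq:sl}
dY_t=m_t(Y_t)\,dt+dB_t,\qquad Y_0=0.
\end{equation}
Here $Y_t$ has the law of $ta+\sqrt tz$. Its Euler discretization, with learned denoisers $\hat m_k$, is a form of the DDPM sampler:
\begin{equation}\label{eq:ddpm}
\hat Y_0=0,\qquad \hat Y_{k+1}=\hat Y_k+(t_{k+1}-t_k)\,\hat m_k(\hat Y_k)+B_{t_{k+1}}-B_{t_k}.
\end{equation}

\begin{thm}[The SDE needs $O(\log^2d)$ steps]\label{thm:sde}
Let $\mu$ be a ferromagnet on $\R^d$ with $\E e^{|a|^2}\le e^d$. Let $\varepsilon\in(0,\frac12]$, $\Lambda=\log(d/\varepsilon^4)$ and $N\ge128\Lambda^2/\varepsilon^2$. Let $t_0=0$, and let $t_1,\dots,t_{N+1}$ be in geometric progression from $\varepsilon^2/d$ to $T=\varepsilon^{-2}$. Suppose that each $\hat m_k$ grows at most linearly and that
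\[
\E|\hat m_k(\hat Y_k)-m_{t_k}(\hat Y_k)|^2\le d\,\varepsilon^2/\Lambda^2\qquad(0\le k\le N).
\]
Then $\W(\hat Y_{N+1}/T,a)\le C\varepsilon$.
\end{thm}

The exact denoisers satisfy these hypotheses. The moment condition holds for spins in $[-1,1]$. After rescaling by a constant it also holds for GM, and for lattice $\phi^4$ models with fixed parameters. Note that the error of $\hat m_k$ is measured along the sampler's trajectory, which differs from the training loss.

\subsection{The Ising model}
Say that a sequence of laws $\mu_d$ has \textbf{two scales} if
\begin{equation}\label{eq:two}
\lim_{K\to\infty}\limsup_{d\to\infty}\big[\mmse(K/d)-\mmse(1/K)\big]=0 .
\end{equation}
In words, the denoising loss has a plateau between the speciation level $t\asymp1/d$ and the local level $t\asymp1$.

\begin{thm}[Two phases give $\Theta_d(1)$ steps]\label{thm:const}
Let $\mu_d$ be ferromagnets on $[-1,1]^d$ with two scales. For every $\varepsilon>0$ there are $N,\kappa,v,w$, independent of $d$, such that the dilated schedule gives $\W(\hat X,a)\le\varepsilon$ for all large $d$.

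This applies to CW. It also applies to the following laws on a cube of $d$ sites in $\mathbb Z^q$, for every $q$ and every positive temperature:
\begin{enumerate}
\item[(a)] the marginal of the plus Gibbs state of any finite-range, translation-invariant Ising ferromagnet;
\item[(b)] the marginal of the free Gibbs state of the zero-field nearest-neighbor Ising model, reweighted by $e^{hS/d}$ for any fixed $h\in\R$.
\end{enumerate}
\end{thm}

In case (b) below the critical temperature, the two phases have weights proportional to $e^{\pm hm_*}$, where $m_*$ is the spontaneous magnetization. The sampler recovers these weights together with the correlations inside each phase. This is the conclusion of \cite{abmv}, now for a model with short-range interactions. At the critical point, the theorem shows that the number of steps needed for a fixed error per spin does not grow with the volume. Resolving the critical fluctuations of $S$, which are of smaller order than $d$, would require $\varepsilon\to0$.

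\appendix

\section{General results}
We write $\|U\|=(\E|U|^2)^{1/2}$. A random vector inside $\KL$ stands for its law. Let $P_s$ be the law of $sa+z$ and $p_s$ its density, and put $K_s(\zeta)=\KL(\zeta\,\|\,P_s)$. We use the following standard facts.

\textbf{FKG inequality} \cite{fkg,kr}. Under a ferromagnet, any two nondecreasing square-integrable functions have nonnegative covariance. Marginals of ferromagnets are ferromagnets.

Multiplying $\varrho$ by a product function preserves \eqref{eq:fkg}, so every $\mu_{t,y}$ is a ferromagnet. Hence $\nabla m_t=\Sigma_t$ has nonnegative entries, and $m_t$ and $\eta_s$ preserve order. For spins in $[-1,1]$ the entries of $\Sigma=\Sigma_t(y)$ lie in $[0,1]$, so
\begin{equation}\label{eq:trace}
\tr\Sigma\le d,\qquad \tr\Sigma^2\le\one^{\top}\Sigma\one\le d^2 .
\end{equation}

\textbf{Entropy inequality.} For probability measures $P,Q$,
\begin{equation}\label{eq:dv}
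\E_QF\le\KL(Q\|P)+\log\E_Pe^F .
\end{equation}
If $\E_Pe^{\lambda(F-\E_PF)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$, optimizing in $\lambda$ gives
\begin{equation}\label{eq:subg}
|\E_QF-\E_PF|\le\sigma\sqrt{2\KL(Q\|P)} .
\end{equation}
In particular $|\E Z|^2\le2\KL(Z\|\gamma)$ for every random vector $Z$.

\textbf{Gaussian observations} \cite{gsv}. With $H$ the differential entropy,
\begin{equation}\label{eq:immse}
H(P_v)-H(P_u)=\frac d2\int_{u^2}^{v^2}\mmse(t)\,dt .
\end{equation}
If $G\sim\gamma$ is independent of $A$, the mutual information satisfies $I(A;tA+\sqrt tG)\le t\|A\|^2/2$. If $O_i=t_ia+\sqrt{t_i}z_i$ for $i=1,2$, with independent noises, then $O_1+O_2$ is a sufficient statistic for $a$. Therefore
\begin{equation}\label{eq:pool}
\big\|\E[a|O_1]-\E[a|O_1,O_2]\big\|^2=d\,\big(\mmse(t_1)-\mmse(t_1+t_2)\big).
\end{equation}

\textbf{Decoding.} To decode a random vector $\zeta$ at level $s$, draw $A\sim\mu_{s^2,s\zeta}$ with fresh randomness and set $Z=\zeta-sA$. Then $\E[A|\zeta]=\eta_s(\zeta)$. If $\zeta\sim P_s$, then $(A,Z)\sim\mu\otimes\gamma$. For general $\zeta$, data processing therefore gives
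\begin{equation}\label{eq:decode}
\KL(A\|\mu)\le K_s(\zeta),\qquad \KL(Z\|\gamma)\le K_s(\zeta).
\end{equation}

\section{Relative entropy along the Euler scheme}
In this section and the next two, $\mu$ is a ferromagnet on $[-1,1]^d$. For $h\ge0$, the map $\zeta\mapsto\zeta+h\eta_s(\zeta)$ is the gradient of a strongly convex function, and so a diffeomorphism. Its displacement and its Jacobian $\mathrm{Id}+hs\Sigma_{s^2}(s\zeta)$ are bounded. All entropies that occur along the scheme are therefore finite.

\begin{lem}[A short step]\label{lem:step}
Let $K_s(\zeta)<\infty$, $h\ge0$, $c\in\R$ and $\Sigma=\Sigma_{s^2}(s\zeta)$. Then
\begin{align}
K_{s+h}\big(\zeta+h\eta_s(\zeta)\big)&\le K_s(\zeta)+\tfrac12h^2\big(d+s^2\,\E\tr\Sigma^2\big),\label{eq:step}\\
\sqrt{K_s(\zeta+c\one)}&\le\sqrt{K_s(\zeta)}+|c|\sqrt{d/2}.\label{eq:shift}
\end{align}
\end{lem}
\begin{proof}
Decode $\zeta$ into $(A,Z)$. Write $\eta=\eta_s(\zeta)$ and $\zeta'=\zeta+h\eta$, so that $\zeta'-(s+h)A=Z+h(\eta-A)$. We have $\E[Z\cdot(\eta-A)|\zeta]=s\tr\Sigma$. By Bayes' rule and Jensen's inequality,
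\[
\log\frac{p_{s+h}(\zeta')}{p_s(\zeta)}=\log\E\Big[e^{|Z|^2/2-|Z+h(\eta-A)|^2/2}\,\Big|\,\zeta\Big]\ge-hs\tr\Sigma-\tfrac12h^2\tr\Sigma .
\]
Also $\log\det(\mathrm{Id}+hs\Sigma)\ge hs\tr\Sigma-\frac12h^2s^2\tr\Sigma^2$. By the change of variables formula, $K_s(\zeta)-K_{s+h}(\zeta')$ is the expectation of the sum of these two logarithms. This proves \eqref{eq:step}.

In the same way, $\log\big(p_s(\zeta+c\one)/p_s(\zeta)\big)\ge-c\,\E[S(Z)|\zeta]-c^2d/2$. By \eqref{eq:subg} and \eqref{eq:decode}, $|\E S(Z)|\le\sqrt{2dK_s(\zeta)}$. Completing the square gives \eqref{eq:shift}.
\end{proof}

\begin{lem}[The long step]\label{lem:long}
Let $\zeta=ua+z$ and $\zeta'=\zeta+(v-u)\eta_u(\zeta)$. Then $K_v(\zeta')\le4\omega v^2d$.
\end{lem}
\begin{proof}
The case $u=v$ is trivial. Otherwise put $h=v-u$, $m=\eta_u(\zeta)$, $\zeta^\circ=va+z$ and $m^\circ=\eta_v(\zeta^\circ)$. Then $\zeta^\circ=\zeta'+h(a-m)$, and $a-m$ is orthogonal to all functions of $\zeta$. The function $\log p_v(x)+|x|^2/2$ is convex with gradient $v\eta_v(x)$. Using its tangent at $\zeta^\circ$ and taking expectations,
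\[
\E\log p_v(\zeta')\ge-H(P_v)+\tfrac12h^2d\,\mmse(u^2)-vh\,\E[(m^\circ-m)\cdot(a-m)] .
\]
The step has Jacobian determinant at least one, so $H(\zeta')\ge H(P_u)$. By \eqref{eq:immse} and monotonicity of $\mmse$, we have $H(P_v)-H(P_u)\le\frac12(v^2-u^2)d\,\mmse(u^2)$. Since $v^2-u^2-h^2=2uh$ and $\mmse\le1$,
\[
K_v(\zeta')=-H(\zeta')-\E\log p_v(\zeta')\le uvd+v^2\sqrt d\,\|m^\circ-m\| .
\]
Let $m''=\eta_u(ua+z'')$, with $z''\sim\gamma$ independent, and let $\Delta=\mmse(u^2)-\mmse(2v^2)$. By \eqref{eq:pool} and the triangle inequality, both $\|m-m''\|$ and $\|m^\circ-m''\|$ are at most $2\sqrt{d\Delta}$. The claim follows.
\end{proof}

We now reindex the geometric phase as $s_k=v(1+\rho)^k$ for $0\le k\le N$, and write $h_k=s_{k+1}-s_k=\rho s_k$. Assume that $N\ge L^2$. Then $\rho\le\min(1,2L/N)$, and
\[
\theta:=(L^2/N)^{1/3}\le1 .
\]
Given a random starting point $\zeta_0$ and a number $b\in\R$, define
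\begin{equation}\label{eq:tilted}
\zeta_0^b=\zeta_0+bv\one,\qquad \zeta_{k+1}^b=\zeta_k^b+h_k\big(\eta_{s_k}(\zeta_k^b)+b\one\big).
\end{equation}

\begin{lem}[A good field of each sign]\label{lem:field}
Each $\zeta_k^b$ is nondecreasing in $b$. If $K_v(\zeta_0)\le4\omega v^2d$, there are deterministic $b_+\in[\theta,2\theta]$ and $b_-\in[-2\theta,-\theta]$ such that, for $b=b_\pm$,
\begin{equation}\label{eq:Kbound}
K_{s_k}(\zeta_k^b)\le(8\omega v^2+16\theta^2s_k^2)\,d\qquad(0\le k\le N).
\end{equation}
\end{lem}
\begin{proof}
Write $\Sigma_k=\Sigma_{s_k^2}(s_k\zeta_k^b)$. Differentiating \eqref{eq:tilted} gives
\[
\partial_b\zeta_{k+1}^b=(\mathrm{Id}+h_ks_k\Sigma_k)\,\partial_b\zeta_k^b+h_k\one .
\]
The entries of $\Sigma_k$ are nonnegative, so $\partial_b\zeta_k^b\ge s_k\one$ by induction. With \eqref{eq:trace} this gives
\[
\partial_bS\big(\eta_{s_k}(\zeta_k^b)\big)=s_k\one^{\top}\Sigma_k\,\partial_b\zeta_k^b\ge s_k^2\,\one^{\top}\Sigma_k\one\ge s_k^2\tr\Sigma_k^2 .
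\]
Since $S(\eta)\in[-d,d]$, we get $\int_\R s_k^2\tr\Sigma_k^2\,db\le2d$ for every $k$ and every starting point. Each of the two intervals has length $\theta$, and so contains a $b$ with
\[
\sum_{k<N}s_k^2\,\E\tr\Sigma_k^2\le2dN/\theta .
\]
For such a $b$, the numbers $e_j=\frac12h_j^2(d+s_j^2\E\tr\Sigma_j^2)$ satisfy
\[
\sum_{j<k}e_j\le\tfrac32\rho^2Ns_k^2d/\theta\le6\theta^2s_k^2d .
\]
A step of \eqref{eq:tilted} is an Euler step followed by a translation. Up to index $k$ the translations, including the initial one, add up to $bs_k\one$. Induction with Lemma~\ref{lem:step} therefore yields
\[
\sqrt{K_{s_k}(\zeta_k^b)}\le|b|s_k\sqrt{d/2}+\Big(K_v(\zeta_0)+\sum_{j<k}e_j\Big)^{1/2}.
\]
Squaring gives \eqref{eq:Kbound}.
\end{proof}

\section{From relative entropy to Wasserstein distance}
The first half of the next lemma is a form of Newman's comparison \cite{newman}.

\begin{lem}[Posterior concentration]\label{lem:conc}
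For $t,\lambda>0$ let $\Psi(y)=\log\mu_{t,y}(e^{\lambda S})+\log\mu_{t,y}(e^{-\lambda S})$. For every $y$, and every $f$ that is $1$-Lipschitz for the $\ell^1$ norm,
\[
\mu_{t,y}\big(e^{\lambda(f-\mu_{t,y}(f))}\big)\le e^{\Psi(y)} .
\]
Moreover $\E e^{\Psi(ta+\sqrt tz)}\le e^{2\lambda^2d/t}$.
\end{lem}
\begin{proof}
Let $\pi=\mu_{t,y}$. The functions $f_1=(S+f)/2$ and $f_2=(S-f)/2$ are nondecreasing, with $f=f_1-f_2$ and $S=f_1+f_2$. The FKG inequality gives
\[
\pi(e^{\lambda f})\,\pi(e^{-\lambda f})\le\pi(e^{\lambda f_1})\,\pi(e^{-\lambda f_2})\,\pi(e^{-\lambda f_1})\,\pi(e^{\lambda f_2})\le\pi(e^{\lambda S})\,\pi(e^{-\lambda S}).
\]
Since $\pi(e^{-\lambda f})\ge e^{-\lambda\pi(f)}$, the first claim follows.

Now let $y=ta+\sqrt tz$, draw $a'\sim\mu_{t,y}$ with fresh randomness, and define $z'$ by $y=ta'+\sqrt tz'$. Both $z$ and $z'$ have law $\gamma$. By Cauchy--Schwarz,
\[
\E e^{\Psi(y)}=\E e^{\lambda(S(a)-S(a'))}=\E e^{\lambda(S(z')-S(z))/\sqrt t}\le e^{2\lambda^2d/t}.\qedhere
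\]
\end{proof}

An entropy bound like \eqref{eq:Kbound} cannot detect a wrong choice of mode. The next lemma shows that the mode is kept when two vectors differ essentially by nearly Gaussian noise.

\begin{lem}[Transfer]\label{lem:transfer}
Let $s>0$, $0<\delta\le1$ and $t=\delta^{2/3}s^2$. Let $A,A'$ be measurable for a $\sigma$-field $\mathcal F$, and suppose that
\[
A-A'=\sum_kc_k\,\E[Z_k|\mathcal F]+R
\]
for finitely many constants with $\sum_k|c_k|\le2/s$. Suppose that $\KL(A\|\mu)$, $\KL(A'\|\mu)$ and all $\KL(Z_k\|\gamma)$ are at most $\delta s^2d$. Let $G\sim\gamma$ be independent of $\mathcal F$ and the $Z_k$ jointly. Put $Y=tA+\sqrt tG$, $Y'=tA'+\sqrt tG$ and $V=m_t(Y)-m_t(Y')$. Then
\[
\W(A,A')\le C\Big(\delta^{1/6}+\big|\E[V\cdot R]/d\big|^{1/2}\Big).
\]
\end{lem}
\begin{proof}
Put $K=\delta s^2d$ and $J=\E[(A-A')\cdot V]$. Let $f$ be $1$-Lipschitz for $\ell^1$, and let $g(y)=\mu_{t,y}(f)$. The pairs $(A,Y)$ and $(A',Y')$ have relative entropy at most $K$ with respect to $(a,ta+\sqrt tz)$. By \eqref{eq:dv} and Lemma~\ref{lem:conc}, each of
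\[
\lambda\E[f(A)-g(Y)],\qquad\lambda\E[g(Y')-f(A')],\qquad\E\Psi(Y')
\]
is at most $K+2\lambda^2d/t$. The same two tools, applied to the posteriors, give
\[
\lambda\big(g(Y)-g(Y')\big)\le\KL(\mu_{t,Y}\|\mu_{t,Y'})+\Psi(Y').
\]
The two relative entropies between $\mu_{t,Y}$ and $\mu_{t,Y'}$ sum to $(Y-Y')\cdot V$, whose mean is $tJ$. Adding these bounds,
\[
\lambda\E[f(A)-f(A')]\le3K+tJ+6\lambda^2d/t .
\]
We optimize in $\lambda$ and use Kantorovich duality to get
\begin{equation}\label{eq:WJ}
\W(A,A')^2\le24\,(3K/t+J)/d=24\,(3\delta^{1/3}+J/d).
\end{equation}

It remains to bound $J$. Since $G$ is independent, $\E\big[m_t(Y)\cdot\E[Z_k|\mathcal F]\big]=\E[m_t(Y)\cdot Z_k]$. Also $I(Z_k;Y)\le I(A;Y)\le td/2$. Applying \eqref{eq:subg} conditionally on $Y$ gives
\[
\big\|\E[Z_k|Y]\big\|^2\le2\big(\KL(Z_k\|\gamma)+I(Z_k;Y)\big)\le2K+td\le3\delta^{2/3}s^2d .
\]
As $|m_t|\le\sqrt d$, we obtain $|\E[m_t(Y)\cdot Z_k]|\le\sqrt3\,\delta^{1/3}sd$. The same holds with $Y'$ in place of $Y$. Hence $J\le7\delta^{1/3}d+|\E[V\cdot R]|$, and \eqref{eq:WJ} finishes the proof.
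\end{proof}

\section{The dilated ODE captures every ferromagnet}
\begin{proof}[Proof of Theorem~\ref{thm:ode}]
The distance $\W$ is at most $2$ on $[-1,1]^d$. We may therefore assume that $N\ge L^2$ and that $\delta_0:=8\omega+256\theta^2\le1$, since otherwise the claimed bound is trivial.

\textbf{First phase.} The scheme starts from $P_0=\gamma$. Apply \eqref{eq:step} $N$ times, with $h=\kappa/(N\sqrt d)$ and $s^2\tr\Sigma^2\le\kappa^2d$. The relative entropy at level $u$ is at most $\kappa^2(1+\kappa^2)/(2N)\le\kappa^4/N$. By Pinsker's inequality, replacing the state at level $u$ by an exact sample $\zeta=ua+z$ changes the output by at most $2\kappa^2/\sqrt N$ in $\W$. We make this replacement.

Let $m=\eta_u(\zeta)$ and $\zeta_0=\zeta+(v-u)m$. By Lemma~\ref{lem:long}, Lemma~\ref{lem:field} applies. Fix $b\in\{b_-,b_+\}$. Decode each $\zeta_k^b$ at level $s_k$ twice, into $(A_k,Z_k)$ and $(\tilde A_k,\tilde Z_k)$. Given $\zeta$, these decodings are independent of each other and of $a$. Their relative entropies are bounded by \eqref{eq:decode} and \eqref{eq:Kbound}.

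\textbf{The long step.} From $vA_0+Z_0=ua+z+(v-u)m+bv\one$ we get
\[
A_0-a=\frac{z-Z_0}v+R,\qquad R=b\one-\frac{v-u}v\,(a-m).
\]
Apply Lemma~\ref{lem:transfer} with $A=A_0$, $A'=a$, $s=v$, $\delta=\delta_0$ and $\mathcal F=\sigma(a,z,A_0)$. The term $b\one$ contributes at most $4\theta d$ to $|\E[V\cdot R]|$. The other term is present only if $u<v$. In that case $\E[m_t(Y)\cdot(a-m)]=0$, because $Y$ and $a$ are independent given $\zeta$. By \eqref{eq:pool} and $t\le v^2$,
\[
\big|\E[m_t(Y')\cdot(a-m)]\big|\le\sqrt d\,\big\|\E[a|\zeta,Y']-m\big\|\le\omega d .
\]
Consequently $\W(A_0,a)\le C(\omega^{1/6}+\theta^{1/3})$.

\textbf{Second phase.} Let $i_0=0$. Let $i_{\ell+1}$ be the first index with $s_{i_{\ell+1}}\ge2s_{i_\ell}$, or $N$ if there is none, and stop on reaching $N$. There are at most $2L$ blocks. Consider one of them, with $i=i_\ell$ and $j=i_{\ell+1}$. Then $s_i\ge2^\ell v$ and $s_j\le4s_i$. By \eqref{eq:Kbound}, for $i\le k\le j$,
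\[
K_{s_k}(\zeta_k^b)\le\delta_\ell s_i^2d,\qquad\delta_\ell:=8\cdot4^{-\ell}\omega+256\theta^2\le1 .
\]
Put $x_k=\zeta_k^b/s_k=A_k+Z_k/s_k$ and $\mathcal F=\sigma(\zeta,A_i,A_j)$. Then $\E[\tilde Z_k|\mathcal F]=s_k\big(x_k-\eta_{s_k}(\zeta_k^b)\big)$, and \eqref{eq:tilted} reads
\[
x_{k+1}-x_k=\frac{h_k}{s_{k+1}}\Big(b\one-\frac1{s_k}\E[\tilde Z_k|\mathcal F]\Big).
\]
Summing over the block,
\[
A_j-A_i=\frac{Z_i}{s_i}-\frac{Z_j}{s_j}-\sum_{k=i}^{j-1}\Big(\frac1{s_k}-\frac1{s_{k+1}}\Big)\E[\tilde Z_k|\mathcal F]+b\one\sum_{k=i}^{j-1}\frac{h_k}{s_{k+1}} .
\]
The vectors $Z_i$ and $Z_j$ are $\mathcal F$-measurable. The coefficients of the noise terms have absolute sum $2/s_i$. The last sum is at most $\log4$. Lemma~\ref{lem:transfer} with $s=s_i$ gives $\W(A_j,A_i)\le C(\delta_\ell^{1/6}+\theta^{1/2})$. Adding over the blocks and including the long step,
\[
\W(A_N,a)\le C(\omega^{1/6}+L\theta^{1/3}).
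\]

\textbf{The output.} Let $\hat X^b=\eta_w(\zeta_N^b)=\E[A_N|\zeta]$. A conditional mean minimizes the squared error, so $\|\hat X^b-A_N\|\le\|x_N-A_N\|=\|Z_N\|/w$. Applying \eqref{eq:dv} to $|x|^2/4$ gives $\|Z_N\|^2\le2d+4K_w(\zeta_N^b)$. With \eqref{eq:Kbound} we conclude that, for $b=b_\pm$,
\[
\W(\hat X^b,a)\le\mathcal E:=C\big(\omega^{1/6}+L\theta^{1/3}+1/w\big).
\]

\textbf{Removing the field.} By Lemma~\ref{lem:field}, $\hat X^{b_-}\le\hat X^0\le\hat X^{b_+}$ for every $\zeta$. Since $S$ is $1$-Lipschitz for $\ell^1$,
\[
\E\sum_i\big|\hat X_i^{b_+}-\hat X_i^0\big|\le\E S(\hat X^{b_+})-\E S(\hat X^{b_-})\le2d\,\mathcal E .
\]
Thus $\W(\hat X^0,a)\le3\mathcal E$. Here $\hat X^0$ is the output of the sampler, and $L\theta^{1/3}=L^{11/9}N^{-1/9}$.
\end{proof}

\section{The SDE needs $O(\log^2d)$ steps}
\begin{proof}[Proof of Theorem~\ref{thm:sde}]
By Jensen's inequality, $\E|a|^2\le d$ and $\E e^{|a|^2/d}\le e$. Let $r=\mu_{t,y}(|x|^2)$ with $t\le T$. Then \eqref{eq:dv}, and Jensen's inequality for the normalizing constant of $\mu_{t,y}$, give
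\[
r\le d+\KL(\mu_{t,y}\|\mu)\le d+|y|\sqrt r+|y|\sqrt d+Td/2 .
\]
So the smooth function $m_t$ grows at most linearly and $\Sigma_t$ at most quadratically, uniformly for $t\le T$. The equations below therefore have unique solutions with all moments finite, and the stochastic integrals are martingales.

\textbf{An upper envelope.} With the same Brownian motion as in \eqref{eq:sl} and \eqref{eq:ddpm}, let $Y_0^+=0$ and
\[
dY_t^+=\big(m_t(Y_t^+)+\xi_t\big)dt+dB_t,\qquad\xi_t=\big(\hat m_k(\hat Y_k)-m_t(Y_t^+)\big)_+\quad\text{for }t\in[t_k,t_{k+1}).
\]
Positive parts are taken coordinatewise. The drift is at least $\hat m_k(\hat Y_k)$, so $Y_{t_k}^+\ge\hat Y_k$. Since $\xi\ge0$ and $m_t$ preserves order, the comparison theorem for cooperative ODEs \cite{smith}, applied to $Y^+-B$ and $Y-B$, gives $Y_t^+\ge Y_t$. By Girsanov's theorem,
\[
\KL(Y_t^+\|Y_t)\le\mathcal K_t:=\frac12\int_0^t\|\xi_{t'}\|^2\,dt' .
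\]
Write $m_t^+=m_t(Y_t^+)$, $\bar m=\E a$ and $e_k=\hat m_k(\hat Y_k)-m_{t_k}(\hat Y_k)$.

\textbf{The first step.} For $t<t_1$, monotonicity gives $|\xi_t|\le|e_0|+|m_t(Y_t)-\bar m|$. By It\^o's formula $d[m_t(Y_t)]=\Sigma_t(Y_t)\,dB_t$, so $\|m_t(Y_t)-\bar m\|^2\le t\,\E|a|^4\le Ctd^2$. Hence $\|\xi_t\|^2\le C\varepsilon^2d$ on $[0,t_1)$, and
\[
\mathcal K_{t_1}\le C\varepsilon^2dt_1=C\varepsilon^4 .
\]
The variable $S(a)/d$ is subgaussian with a universal constant, and so is its conditional mean $S(m_t(Y_t))/d$. By \eqref{eq:subg}, $\E S(m_t^+)-\E S(a)\le Cd\sqrt{\mathcal K_t}$. Integrating the drift,
\begin{equation}\label{eq:first}
\E S(Y_{t_1}^+)/t_1-\E S(a)\le C\varepsilon d .
\end{equation}

\textbf{The size of the correction.} It\^o's formula gives $m_t^+=\bar m+M_t+D_t$, where
\[
dM_t=\Sigma_t(Y_t^+)\,dB_t,\qquad dD_t=\Sigma_t(Y_t^+)\,\xi_t\,dt,\qquad M_0=D_0=0 .
\]
Every coordinate of $D$ is nondecreasing, since $\Sigma$ and $\xi$ have nonnegative entries. For $t\in[t_k,t_{k+1})$ we thus have $m_{t_k}(\hat Y_k)-m_t^+\le m_{t_k}^+-m_t^+\le M_{t_k}-M_t$. It follows that $|\xi_t|\le|e_k|+|M_t-M_{t_k}|$. Each interval after the first has logarithmic length $\Lambda/N$, and martingale increments are orthogonal. Therefore
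\begin{equation}\label{eq:U}
U:=\int_{t_1}^T\|\xi_t\|^2\,\frac{dt}t\le\frac{2d\varepsilon^2}\Lambda+\frac{2\Lambda}N\|M_T\|^2 .
\end{equation}

To bound $\|M_T\|$, fix a coordinate and omit it from the notation. Since $\E\int_0^T(M_T-M_t)\,dD_t=0$ and $m_t^+\ge m_t(Y_t)$,
\[
\E D_T^2=2\E\int_0^T(D_T-D_t)\,dD_t=2\E\int_0^T(m_T^+-m_t^+)\,dD_t\le2\E\Big[\big(|m_T^+|+\sup_{t\le T}|m_t(Y_t)|\big)D_T\Big].
\]
Sum over the coordinates, and use Cauchy--Schwarz and Doob's inequality for the martingale $m_t(Y_t)$. This gives $\|D_T\|\le2\|m_T^+\|+4\sqrt d$, and hence $\|M_T\|\le3\|m_T^+\|+5\sqrt d$. By Jensen's inequality $\E e^{|m_T(Y_T)|^2}\le e^d$, so \eqref{eq:dv} gives $\|m_T^+\|^2\le d+\mathcal K_T$. Thus
\[
\|M_T\|^2\le64\,(d+\mathcal K_T).
\]
On the other hand, \eqref{eq:U} and the assumption on $N$ give
\[
\mathcal K_T\le\mathcal K_{t_1}+TU/2\le Cd+\|M_T\|^2/128 .
\]
Together these imply $\|M_T\|^2\le Cd$, and then $U\le Cd\varepsilon^2/\Lambda$.

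\textbf{The magnetization of the envelope.} For $y=ta+\sqrt tz$, the variable $S(m_t(y)-y/t)=-\E[S(z)|y]/\sqrt t$ is centered and subgaussian with $\sigma^2=d/t$. By \eqref{eq:subg},
\[
\frac d{dt}\,\frac{\E S(Y_t^+)}t=\frac1t\,\E S\Big(m_t^+-\frac{Y_t^+}t+\xi_t\Big)\le\frac{\sqrt d}t\Big(\sqrt{2\mathcal K_t/t}+\|\xi_t\|\Big).
\]
By Fubini's theorem, $\int_{t_1}^T2(\mathcal K_t-\mathcal K_{t_1})\,t^{-2}dt\le U$. Integrate over $[t_1,T]$ and use Cauchy--Schwarz for the measure $dt/t$, which has mass $\Lambda$. The total increase is at most
\[
\sqrt d\,\Big(2\sqrt{2\mathcal K_{t_1}/t_1}+2\sqrt{\Lambda U}\Big)\le C\varepsilon d .
\]
With \eqref{eq:first}, this gives $\E S(Y_T^+)/T\le\E S(a)+C\varepsilon d$.

The hypotheses are invariant under $x\mapsto-x$. So there is also a lower envelope $Y^-$, with $\E S(Y_T^-)/T\ge\E S(a)-C\varepsilon d$. Both $\hat Y_{N+1}$ and $Y_T$ lie between $Y_T^-$ and $Y_T^+$, which gives $\W(\hat Y_{N+1}/T,Y_T/T)\le C\varepsilon$. Finally, $Y_T/T$ has the law of $a+\varepsilon z$.
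\end{proof}

\section{Two phases suffice for the Ising model}
\begin{proof}[Proof of Theorem~\ref{thm:const}]
In Theorem~\ref{thm:ode} take $v=1/\kappa$ and $d>\kappa^4$. By \eqref{eq:two} with $K=\kappa^2/2$, the quantity $\limsup_d\omega$ tends to zero as $\kappa\to\infty$. Choose $\kappa$ and $w$ so that the second and fourth terms of the bound are each below $\varepsilon/4$ for large $d$. Now $L=1+\log(\kappa w)$ does not depend on $d$, so a fixed $N$ makes the other two terms as small.

\textbf{Gibbs states have two scales.} Let $\nu=\sum_r\alpha_r\nu_r$ be a finite mixture of extremal, translation-invariant Gibbs states of a finite-range interaction on $\{\pm1\}^{\mathbb Z^q}$. These states are ergodic and tail trivial, and distinct ones are mutually singular on the tail $\sigma$-field $\mathcal T$ \cite[Chapters 7 and 14]{georgii}. Put $Q=\sum_r\alpha_r\nu_r(a_0)^2$. On growing cubes we then have $\E(S(a)/d)^2\to Q$, and also $\E\Var(a_0|\mathcal T)=1-Q$.

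Given $y=ta+\sqrt tz$ with $t=K/d$, estimate every spin by $S(y)/(td)$. The mean squared error per spin is $1-\E(S(a)/d)^2+1/K$. Hence
\[
\limsup_d\mmse(K/d)\le1-Q+1/K .
\]
For the other direction, let $B_\ell$ be the box of radius $\ell$ around the origin. Revealing all spins outside $i+B_\ell$ can only reduce the error at site $i$. By the Markov property, for all but $o(d)$ sites the reduced error equals $\E\Var(a_0\mid a_{B_\ell^c},y_{B_\ell})$. As $t\to0$, this converges to $\E\Var(a_0|a_{B_\ell^c})$. As $\ell\to\infty$, the latter converges to $1-Q$ by backward martingale convergence. Therefore
\[
\liminf_{K\to\infty}\liminf_d\mmse(1/K)\ge1-Q,
\]
and \eqref{eq:two} holds. For CW the same argument applies, with the mode revealed in place of the outside spins.

\textbf{The two cases.} The plus and free states are limits of finite-volume ferromagnets, so their marginals satisfy \eqref{eq:fkg}. The plus state $\nu_+$ is extremal and translation invariant, which gives (a).

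For the zero-field nearest-neighbor model, at every temperature, each translation-invariant Gibbs state is a mixture of $\nu_+$ and $\nu_-$ \cite{bod,raoufi}. By symmetry the free state is $\frac12(\nu_++\nu_-)$. Reweighting by $e^{hS/d}$ preserves \eqref{eq:fkg}. Under $\nu_\pm$ we have $S/d\to\pm m_*$ in probability. So the reweighted law is within $o(1)$ in total variation of the marginal of $p\nu_++(1-p)\nu_-$, where $p=e^{hm_*}/(2\cosh hm_*)$. Changing the prior changes $\mmse$ by at most four times the total variation distance. This gives (b).
\end{proof}

\section{No schedule beats $\log d$}
The example repeats, at $\log d$ different scales, the missed speciation found in \cite[Proposition 1]{abmv}.

\begin{proof}[Proof of Proposition~\ref{prp:lower}]
Let $J=\lfloor\log_{16}d\rfloor$. For $j=1,\dots,J$, group $j$ consists of $\lfloor d/(J4^j)\rfloor$ blocks of $4^j$ spins. Since $J4^J\le d$, each group has at least $d/(2J)$ spins. The blocks are independent. Each is all $+1$ with probability $3/4$, and all $-1$ otherwise. Leftover spins equal $+1$. This law satisfies \eqref{eq:fkg}.

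The scheme \eqref{eq:euler} decouples over the blocks. For a block in group $j$, let $r_k=2^js_k$, and let $g_k$ be $2^{-j}$ times the sum of its coordinates in $\zeta_k$. With $h=\frac12\log3$, the denoiser on this block is $\tanh(h+r_kg_k)$, and
\[
g_{k+1}=g_k+(r_{k+1}-r_k)\tanh(h+r_kg_k),\qquad g_0\sim\mathcal N(0,1).
\]
Call the group \emph{missed} if no $r_k$ lies in $[\frac1{10},10]$. Suppose it is missed and that $g_0\ge-2$, which has probability above $0.97$. We claim that $g_k\ge-2+r_k/4$ and $\tanh(h+r_kg_k)\ge\frac14$ for all $k$.

The first inequality holds at $k=0$, and at each $k$ it implies the second. Indeed, if $r_k<\frac1{10}$ the argument of $\tanh$ is at least $h-\frac15>0.34$, and if $r_k>10$ then $g_k>0$. The two inequalities at $k$ give the first at $k+1$. This proves the claim.

Each output coordinate in a missed group is thus positive with probability above $0.97$, while the true spin equals $-1$ with probability $\frac14$. In any coupling, that coordinate has expected error at least $\frac15$. A given $s_k$ satisfies $2^js_k\in[\frac1{10},10]$ for at most $7$ values of $j$. If $n\le J/14$, at least $J/2$ groups are missed, and they contain at least $d/4$ spins. Hence $\W(\hat X,a)\ge\frac1{20}$.
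\end{proof}

\end{document}
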